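\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\q}{\bar q}
\newcommand{\m}{\bar m}
\newcommand{\tq}{\tilde q_1}
\newcommand{\fRS}{f_{RS}}
\newcommand{\fB}{f_{1RSB}}

\title{A short proof of the de Almeida--Thouless criterion\\ for neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albanese, Alessandrelli, Annibale and Barra obtained an instability criterion for the replica-symmetric (RS) solution of the Hopfield model and of Hebbian networks with $P$-node interactions. They expanded the one-step replica symmetry breaking (1RSB) free energy and its order parameters in the breaking parameter $\theta$. We give a one-page proof in which nothing is differentiated in $\theta$. The 1RSB and RS expressions differ by $1-\theta$ times an explicit integral, which tends to a weighted area between the graph of the self-consistency map and the diagonal. The criterion says that this map has slope greater than one. As in the original work, the results concern these two expressions and not the limiting free energy, and when the overlap jumps the criterion fixes the sign of their difference under a global-extremum hypothesis. For the Hopfield model we also prove that this hypothesis always holds and that the criterion gives exactly the classical de Almeida--Thouless line.
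\end{abstract}

\section{Introduction}

The phase diagram of an associative neural network is usually computed under the assumption of replica symmetry (RS) \cite{AGS}, and then corrected by one step of replica symmetry breaking (1RSB) \cite{CAG,SK94,AABO,dense}. One therefore wants an easy way to tell where the correction sets in.

For the Sherrington--Kirkpatrick (SK) model, de Almeida and Thouless (AT) answered this question by diagonalizing a Hessian in replica space \cite{AT}. The corresponding computation for the Hopfield model can be found in Coolen's review \cite{Coolen}. Toninelli \cite{Toninelli} made the SK instability rigorous by combining Guerra's bound \cite{Guerra} with the derivative of the 1RSB free energy in the breaking parameter $\theta$ at $\theta=1$. Jagannath and Tobasco \cite{JT} treated mixed $p$-spin models, and Lopatto \cite{Lopatto} proved the converse of Toninelli's theorem. For the Hopfield model, a variational formula for the limiting free energy is now available \cite{Ali}. The instability of the zero-magnetization spin-glass solution, for Gaussian patterns, is derived in \cite{CCM} from one-step Hessians.

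Albanese, Alessandrelli, Annibale and Barra \cite{AAAB} carried Toninelli's method over to neural networks and allowed the overlap to jump; see also \cite{DAM,Albanese}. Their derivation expands the three 1RSB self-consistency equations around $\theta=1$ and differentiates the free energy along the expansion. The result is a ratio of Gaussian integrals containing $\cosh\cdot\ln\cosh$, which is then differentiated twice in the overlap.

Here we prove their criterion without these steps. The 1RSB free energy reduces to the RS one when its two overlaps coincide, whatever the value of $\theta$. The difference between the two is thus the integral of a \emph{first} derivative in the larger overlap. That derivative is the one which produces the self-consistency equations, and it already contains the factor $1-\theta$. It remains to find the slope of one scalar map, and this follows from $\sech''=\sech-2\sech^3$.

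The ingredients have precedents. The comparison near $\theta=1$ is Toninelli's, and the statement for neural networks is that of \cite{AAAB}. First derivatives of Parisi-type functionals in the overlaps are standard (see e.g.\ \cite{Talagrand}). For spin glasses, our limiting integral is, up to a sign and a constant, the optimality function of \cite{JT}. It is studied in \cite{JT,Lopatto} through the Parisi equation and It\^o calculus, which also give the slope. Our contribution is the direct route through an exact identity at every $\theta$. It needs only the Gaussian heat identity and covers retrieval states and jumps of the overlap together.

Section~\ref{sec:hop} contains the theorem and its complete proof for the Hopfield model, and Section~\ref{sec:dense} treats $P$-node interactions. Appendices~\ref{app:sg} and~\ref{app:zero} recover the criteria of \cite{AAAB} for spin glasses and for $\theta\to0$. Appendix~\ref{app:global}, on which the main proof does not depend, adapts an argument of Lopatto to settle two points for the Hopfield model: the global-extremum hypothesis, assumed in \cite{AAAB}, and the agreement with the classical AT line, checked there numerically.

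\section{The Hopfield model}\label{sec:hop}

Consider $N$ neurons $\sigma_i=\pm1$ and $\alpha N$ patterns with independent symmetric entries $\xi_i^\mu=\pm1$, at inverse temperature $\beta$, with Hamiltonian
\[
H_N(\sigma|\xi)=-\frac1{2N}\sum_\mu\Big(\sum_i\xi_i^\mu\sigma_i\Big)^2 .
\]
We fix $\alpha,\beta>0$. The order parameters are the Mattis magnetization $m$ and the overlap $q$ of two replicas. Throughout, $z_1,z_2$ are independent standard Gaussian variables, $\E_1,\E_2$ are their averages, and $\E=\E_1\E_2$. Put
\[
\Delta(q)=1-\beta(1-q),\qquad \gamma(q)=\frac{\alpha\beta^2}{\Delta(q)^2}.
\]
The RS free energy \cite{AGS} is defined for $\Delta(q)>0$ by
\begin{align}
-\beta\fRS(m,q)={}&\ln2-\frac\beta2m^2-\frac\alpha2\ln\Delta(q)+\frac{\alpha\beta q}{2\Delta(q)}-\frac12\gamma(q)q(1-q)\notag\\
&+\E\ln\cosh\big(\beta m+\sqrt{\gamma(q)q}\,z_1\big),\label{eq:RS}
\end{align}
and its self-consistency equations are
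\begin{equation}\label{eq:AGS}
\m=\E\tanh Y,\qquad \q=\E\tanh^2Y,\qquad\text{where}\quad Y=\beta\m+\sqrt{\gamma(\q)\q}\,z_1 .
\end{equation}

In the 1RSB scheme the overlap takes two values $0\le q_0\le q_1\le1$, with weights $\theta\in(0,1]$ and $1-\theta$. Let $\Delta_1=\Delta(q_1)$ and $\Delta_2=\Delta(\theta q_0+(1-\theta)q_1)$, and require $\Delta_2>0$. With its terms grouped, the free energy used in \cite{AAAB} is
\begin{gather}
-\beta\fB(m,q_1,q_0|\theta)=\ln2+\Psi+U-hm-\frac b2+\frac\theta2\,aq_0+\frac{1-\theta}2\,bq_1,\label{eq:RSB}\\
\Psi=\frac1\theta\,\E_1\ln\E_2\cosh^\theta g,\qquad g=h+\sqrt a\,z_1+\sqrt{b-a}\,z_2,\notag
\end{gather}
where
\begin{gather*}
h=\beta m,\qquad a=\frac{\alpha\beta^2q_0}{\Delta_2^2},\qquad b=a+\frac{\alpha\beta^2(q_1-q_0)}{\Delta_1\Delta_2},\\
U=\frac\beta2m^2+\frac\alpha2\Big[\frac1\theta\ln\frac{\Delta_1}{\Delta_2}-\ln\Delta_1+\frac{\beta q_0}{\Delta_2}\Big].
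\end{gather*}
If $q_0=q_1=q$, then $\Delta_1=\Delta_2$ and $a=b=\gamma(q)q$, so
\begin{equation}\label{eq:diag}
\fB(m,q,q|\theta)=\fRS(m,q)\qquad\text{for every }\theta .
\end{equation}

We want to compare $\fB$ with $\fRS(\m,\q)$ for $\theta$ close to one. For $x\in[\q,1]$ let
\[
t(x)=\int_{\q}^x\gamma(u)\,du,\qquad g_x=Y+\sqrt{t(x)}\,z_2,
\]
and define
\begin{gather}
\Phi(x)=\E_1\frac{\E_2\cosh g_x\tanh^2g_x}{\E_2\cosh g_x},\qquad
\Lambda(x)=\gamma(x)\,\E_1\frac{\E_2\sech^3g_x}{\E_2\cosh g_x},\label{eq:Phi}\\
K(x)=\frac12\int_{\q}^x\gamma(u)\,\big(\Phi(u)-u\big)\,du .\label{eq:K}
\end{gather}
The equation $\Phi(x)=x$ is the self-consistency equation for $q_1$ at $\theta=1$. By \eqref{eq:AGS}, $\q$ is always one of its solutions.

\begin{theorem}\label{thm:hop}
Let $(\m,\q)$ solve \eqref{eq:AGS}, with $\Delta(\q)>0$, and let $x\in[\q,1]$. Let $\theta\uparrow1$, with $m=\m+O(1-\theta)$, $q_0=\q+O(1-\theta)$ and $q_1\to x$. Then
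\begin{equation}\label{eq:main}
\beta\fB(m,q_1,q_0|\theta)-\beta\fRS(\m,\q)=(1-\theta)\big(K(x)+o(1)\big).
\end{equation}
Moreover, let $\tq\in[\q,1]$ be a fixed point of $\Phi$.
\begin{enumerate}
\item[(i)] The point $\tq$ is a strict local minimum of $K$ on $[\q,1]$ if $\Lambda(\tq)>1$, that is, if
\begin{equation}\label{eq:crit}
\big(1-\beta(1-\tq)\big)^2<\alpha\beta^2\,\E_1\frac{\E_2\sech^3g_{\tq}}{\E_2\cosh g_{\tq}} .
\end{equation}
It is a strict local maximum if $\Lambda(\tq)<1$.
\item[(ii)] Suppose that $\tq>\q$ is a strict global extremum of $K$ on $[\q,\tq]$, and take $x=\tq$. For $\theta$ close to one, $\fB<\fRS$ if $\Lambda(\tq)>1$, and $\fB>\fRS$ if $\Lambda(\tq)<1$.
\item[(iii)] For $\tq=\q$, the criterion \eqref{eq:crit} is the classical AT condition
\begin{equation}\label{eq:AT}
\big(1-\beta(1-\q)\big)^2<\alpha\beta^2\,\E\sech^4Y .
\end{equation}
If it holds, $\Phi$ has a smallest fixed point $x^*$ in $(\q,1)$, and for each $x\in(\q,x^*]$ we have $\fB>\fRS$ for $\theta$ close to one.
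\end{enumerate}
\end{theorem}

\begin{proof}
We use the heat identity $\partial_t\E F(y+\sqrt t\,z)=\frac12\E F''(y+\sqrt t\,z)$ for a standard Gaussian $z$. It holds for all $t\ge0$ (one-sidedly at $0$) if $F\in C^2$ and $F,F',F''$ grow at most exponentially. In particular, the first derivatives below are continuous up to $a=0$ and $b=a$.

\medskip\noindent\emph{The differential at fixed $\theta$.}
Let $\langle\cdot\rangle$ be the average over $z_2$ with weight proportional to $\cosh^\theta g$, and set
\[
M=\E_1\langle\tanh g\rangle,\qquad Q_0=\E_1\big[\langle\tanh g\rangle^2\big],\qquad Q_1=\E_1\langle\tanh^2g\rangle .
\]
We have $\Psi=\E_1\psi(h+\sqrt a\,z_1,b-a)$, where $\psi(y,t)=\theta^{-1}\ln\E_2\cosh^\theta(y+\sqrt t\,z_2)$. The heat identity in $z_2$ gives
\[
\psi_y=\langle\tanh g\rangle,\qquad 2\psi_t=\psi_{yy}+\theta\psi_y^2=1-(1-\theta)\langle\tanh^2g\rangle .
\]
The heat identity in $z_1$ then gives $\partial_a\Psi=\E_1(\frac12\psi_{yy}-\psi_t)=-\frac\theta2Q_0$, so
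\begin{equation}\label{eq:dPsi}
d\Big(\Psi-\frac b2\Big)=M\,dh-\frac\theta2Q_0\,da-\frac{1-\theta}2Q_1\,db .
\end{equation}
Next,
\[
\partial_{q_0}U=-\frac{\theta\alpha\beta^2q_0}{2\Delta_2^2},\qquad
\partial_{q_1}U=\frac{(1-\theta)\alpha\beta}2\Big[\frac1{\theta\Delta_1}-\frac1{\theta\Delta_2}-\frac{\beta q_0}{\Delta_2^2}\Big].
\]
Since $\Delta_1-\Delta_2=\beta\theta(q_1-q_0)$, this says
\begin{equation}\label{eq:dU}
dU=h\,dm-\frac\theta2a\,dq_0-\frac{1-\theta}2b\,dq_1 .
\end{equation}
In the differential of \eqref{eq:RSB} the terms in $dm,dq_0,dq_1$ therefore cancel, leaving
\begin{equation}\label{eq:df}
d(\beta\fB)=(m-M)\,dh+\frac\theta2(Q_0-q_0)\,da+\frac{1-\theta}2(Q_1-q_1)\,db .
\end{equation}

\medskip\noindent\emph{Integration in $q_1$.}
We have $\partial_{q_1}a=-2(1-\theta)\beta a/\Delta_2$. Integrating \eqref{eq:df} from the diagonal \eqref{eq:diag} gives, whenever $\Delta(q_0)>0$, the exact identity
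\begin{align}
&\beta\fB(m,q_1,q_0|\theta)-\beta\fRS(m,q_0)\notag\\
&\qquad=(1-\theta)\int_{q_0}^{q_1}\Big[\frac12(Q_1-q_1)\,\partial_{q_1}b-\frac{\theta\beta a}{\Delta_2}(Q_0-q_0)\Big]_{q_1=u}du .\label{eq:exact}
\end{align}
The integrand is jointly continuous in $(m,q_0,\theta,u)$. At $(m,q_0,\theta)=(\m,\q,1)$ we have $a=\gamma(\q)\q$ and $b-a=t(u)$, hence $g=g_u$, $Q_1=\Phi(u)$ and $\partial_{q_1}b=\gamma(u)$. Also,
\begin{equation}\label{eq:exp}
\E_2e^{\pm g_u}=e^{t(u)/2}e^{\pm Y},
\end{equation}
so $\langle\tanh g\rangle=\tanh Y$ and $Q_0=\q$. Thus the integral tends to $K(x)$.

By \eqref{eq:AGS}, the right side of \eqref{eq:df} vanishes at $m=\m$, $q_0=q_1=\q$. So $\fRS$ is stationary at $(\m,\q)$, and $\fRS(m,q_0)=\fRS(\m,\q)+o(1-\theta)$. This proves \eqref{eq:main}.

\medskip\noindent\emph{The slope of $\Phi$.}
By \eqref{eq:exp}, with $t=t(x)$,
\begin{equation}\label{eq:sech}
1-\Phi(x)=e^{-t/2}\,\E\big[\sech Y\,\sech(Y+\sqrt t\,z_2)\big].
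\end{equation}
Since $\sech''-\sech=-2\sech^3$, the heat identity yields
\begin{equation}\label{eq:slope}
\Phi'(x)=\gamma(x)\,e^{-t/2}\,\E\big[\sech Y\,\sech^3(Y+\sqrt t\,z_2)\big]=\Lambda(x).
\end{equation}

On $(\q,1]$, $K'(x)$ has the sign of $\Phi(x)-x$, which vanishes at $\tq$ with slope $\Lambda(\tq)-1$. This gives (i). In (ii), part (i) tells us whether the extremum is a minimum or a maximum. Accordingly $K(\tq)$ is smaller or larger than $K(\q)=0$, and \eqref{eq:main} applies. In (iii), $g_{\q}=Y$ gives \eqref{eq:AT}. Under this condition $\Phi(x)>x$ just to the right of $\q$, while $\Phi(1)<1$. So $x^*$ exists, and $K$ increases strictly from $0$ on $[\q,x^*]$.
\end{proof}

Formula \eqref{eq:main} applies in particular along the differentiable branches of 1RSB solutions considered in \cite{AAAB}. It identifies $K(\tq)$ with the derivative $\partial_\theta(-\beta\fB)|_{\theta=1}$ studied there, and the first case of (ii) is the conclusion of that paper. The global-extremum hypothesis is the one made there, where strictness is implicit. We need it only on $[\q,\tq]$. It is automatic if no fixed point lies in $(\q,\tq)$, since $K$ is then strictly monotone on $[\q,\tq]$.

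We depart from the printed formulas of \cite{AAAB} in two details. The range of $x$ is $[\q,1]$, not $[0,\q]$, because $t(x)$ is a variance. Also, the ratio in \eqref{eq:crit} is printed there with a square, which would not reduce to \eqref{eq:AT}. The ratio lies in $(0,1]$, so the printed inequality implies \eqref{eq:crit} and is covered as well.

Note that the inequality between the free energies in (iii) is opposite to that in the first case of (ii). Appendix~\ref{app:global} shows that in the Hopfield model \eqref{eq:crit} can hold only at $\tq=\q$, so it is (iii) that describes the instability line of this model. Fixed points $\tq>\q$ with $\fB<\fRS$ do occur for the networks of the next section.

\section{Hebbian networks with $P$-node interactions}\label{sec:dense}

Now let the neurons interact in groups of $P$, with couplings proportional to $\sum_\mu\xi^\mu_{i_1}\cdots\xi^\mu_{i_P}$ and $\alpha N^{P-1}$ patterns \cite{Gardner87,dense}. As in \cite{AAAB}, write $\beta'=2\beta/P!$. The networks have even $P\ge4$, but the formulas and the theorem below are valid for every integer $P\ge2$.

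The quantity $-\beta'\fB$ of \cite{AAAB} is the right side of \eqref{eq:RSB} with
\begin{equation}\label{eq:dense}
\begin{gathered}
h=\frac{\beta'P}2m^{P-1},\qquad a=\frac{\alpha\beta'^2P}2q_0^{P-1},\qquad b=\frac{\alpha\beta'^2P}2q_1^{P-1},\\
U=\frac{\beta'}2m^P+\frac{\alpha\beta'^2}4\big[1-\theta q_0^P-(1-\theta)q_1^P\big],
\end{gathered}
\end{equation}
and $\fRS$ is given by \eqref{eq:diag}. Define $t,g_x,\Phi,\Lambda,K$ as before, now with
\[
Y=\frac{\beta'P}2\m^{P-1}+\beta'\sqrt{\frac{\alpha P}2\q^{P-1}}\;z_1,\qquad
\gamma(x)=\frac{\alpha\beta'^2}2P(P-1)x^{P-2}.
\]

\begin{theorem}\label{thm:dense}
Let $\m=\E\tanh Y$ and $\q=\E\tanh^2Y$. Then \eqref{eq:main} and statements (i)--(iii) of Theorem~\ref{thm:hop} hold with $\beta'$ in place of $\beta$, with \eqref{eq:crit} replaced by
\begin{equation}\label{eq:critP}
\frac{\alpha\beta'^2}2P(P-1)\,\tq^{\,P-2}\;\E_1\frac{\E_2\sech^3g_{\tq}}{\E_2\cosh g_{\tq}}>1,
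\end{equation}
and with \eqref{eq:AT} replaced by $\gamma(\q)\,\E\sech^4Y>1$.
\end{theorem}

\begin{proof}
Equation \eqref{eq:dU} is immediate from \eqref{eq:dense}, and \eqref{eq:dPsi} does not depend on the model. Hence \eqref{eq:df} holds for $\beta'\fB$. Now $\partial_{q_1}a=0$ and $\partial_{q_1}b=\gamma(q_1)$, so the exact identity is
\[
\beta'\fB(m,q_1,q_0|\theta)-\beta'\fRS(m,q_0)=\frac{1-\theta}2\int_{q_0}^{q_1}\gamma(u)\,\big(Q_1|_{q_1=u}-u\big)\,du .
\]
At $(m,q_0,\theta)=(\m,\q,1)$ we again have $g=g_u$. The rest of the proof uses only the RS equations and $t'=\gamma>0$ on $(\q,1]$, and is unchanged.
\end{proof}

For an example with a jump, take $P\ge3$ and $\m=\q=0$. Then $\Phi'(0)=0$, so $\Phi(x)<x$ for small $x>0$. By \eqref{eq:sech}, $\Phi(x)\ge1-e^{-t(x)/2}$, so $\Phi(\frac12)>\frac12$ when $\alpha\beta'^2$ is large. There is then a smallest positive fixed point $\tq$. It has $K(\tq)<0$, and hence $\fB<\fRS$ for $\theta$ close to one.

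\section{Discussion}

The proof replaces an expansion in $\theta$ by the exact identity \eqref{eq:exact}. Because the factor $1-\theta$ is explicit, the limit $\theta\to1$ needs only continuity. The first-order corrections to the order parameters never arise, nor does the $\cosh\cdot\ln\cosh$ integral of \cite{Toninelli,AAAB}. No differentiable branch of 1RSB solutions has to be assumed. The criterion also becomes geometric: $K$ is a weighted area between the graph of $\Phi$ and the diagonal, and \eqref{eq:crit} says that the graph crosses the diagonal with slope greater than one.

The two possible signs have different meanings. For the SK model, Guerra's bound \cite{Guerra} states that the limiting free energy is at least $\fB$ for every choice of $q_0\le q_1$ and $\theta$. It is therefore $\fB>\fRS$, as in (iii) and in \cite{Toninelli}, that disproves the RS formula. The inequality $\fB<\fRS$, which \cite{AAAB} takes as the signal of instability, does not by itself imply a thermodynamic transition. Our theorems give both signs for the explicit expressions, and make no claim about the limiting free energy of the networks.

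\appendix

\section{Applications to spin-glass models}\label{app:sg}

\subsection{The Sherrington--Kirkpatrick and Ising $P$-spin models}

The free energies of the Ising $P$-spin model with coupling strength $J$ \cite{Gardner85}, normalized as in \cite{AAAB}, are those of Section~\ref{sec:dense} with $m=0$ and $\alpha=J^2$. The SK model is the case $P=2$. Since $\m=0$ solves its RS equation by symmetry, Theorem~\ref{thm:dense} applies. The criterion is \eqref{eq:critP} with $\alpha=J^2$. At $\tq=\q$ it becomes the condition of \cite{AT,Gardner85},
\[
\frac{\beta'^2J^2}2P(P-1)\,\q^{P-2}\;\E\sech^4\Big(\beta'J\sqrt{\tfrac P2\q^{P-1}}\,z_1\Big)>1 .
\]

\subsection{The spherical $P$-spin model}

Let $P\ge3$ and $q_0=\q=0$. The 1RSB free energy \cite{CS} is
\[
-2\beta\fB=\frac{\beta^2}2\big[1-(1-\theta)q_1^P\big]-\frac{1-\theta}\theta\ln(1-q_1)+\frac1\theta\ln\big(1-(1-\theta)q_1\big),
\]
and it equals $\fRS(0)$ at $q_1=0$. Integrating its derivative in $q_1$ gives
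\[
2\beta\big(\fB-\fRS(0)\big)=(1-\theta)\int_0^{q_1}\Big[\frac{\beta^2P}2u^{P-1}-\frac u{(1-u)(1-(1-\theta)u)}\Big]du .
\]
At $\theta=1$ the integrand has the sign of $\frac12\beta^2Pu^{P-2}(1-u)-1$. It is negative near $0$, and its zeros in $(0,1)$ are the nonzero self-consistent values of $q_1$. The function $u^{P-2}(1-u)$ is largest at $u=(P-2)/(P-1)$, so a zero exists exactly when
\[
\frac1\beta\le T_c=\sqrt{\frac{P(P-2)^{P-2}}{2(P-1)^{P-1}}} .
\]
Taking $q_1$ to be the first zero, we get $\fB<\fRS(0)$ for $\theta$ close to one. This is the threshold found in \cite{AAAB}. It is the dynamical transition temperature of the model \cite{CC}.

\section{The limit $\theta\to0$}\label{app:zero}

Here we integrate \eqref{eq:df} in $q_0$ instead of $q_1$. For the networks of Section~\ref{sec:dense}, read $\beta'$ for the factor $\beta$ in front of the free energies. We obtain
\[
\beta\fB-\beta\fRS(m,q_1)=-\frac\theta2\int_{q_0}^{q_1}\Big[(Q_0-q_0)\,\partial_{q_0}a+(1-\theta)(Q_1-q_1)\frac{\partial_{q_0}b}\theta\Big]_{q_0=u}du .
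\]
The quotient $\partial_{q_0}b/\theta$ equals $-2\beta a/\Delta_2$ for the Hopfield model and $0$ for \eqref{eq:dense}. So the integrand is continuous up to $\theta=0$.

Fix an RS solution as in Theorem~\ref{thm:hop} or~\ref{thm:dense}. At $(m,q_1,\theta)=(\m,\q,0)$ and $q_0=u$, $b$ is the variance of $Y$. Hence $g$ has the law of $Y$, and $Q_1=\q$. Also $a=a_0(u)$, where $a_0(u)=\gamma(\q)u$ for the Hopfield model and $a_0(u)=\frac12\alpha\beta'^2Pu^{P-1}$ for \eqref{eq:dense}. With this $g$, put
\[
\Phi_0(u)=\E_1(\E_2\tanh g)^2,\qquad K_0(x)=\frac12\int_x^{\q}a_0'(u)\big(\Phi_0(u)-u\big)\,du .
\]
Let $\theta\downarrow0$ with $m=\m+O(\theta)$, $q_1=\q+O(\theta)$ and $q_0\to x\in[0,\q]$. Continuity and the stationarity of $\fRS$ give
\[
\beta\fB-\beta\fRS(\m,\q)=-\theta\big(K_0(x)+o(1)\big).
\]
To find the slope, let $v(y)=\E_2\tanh(y+\sqrt{b-a}\,z_2)$. At fixed $b$, the heat identity gives $\partial_a\E_1v(h+\sqrt a\,z_1)^2=\E_1[\frac12(v^2)''-vv'']=\E_1(v')^2$. Thus
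\[
\Phi_0'(u)=a_0'(u)\,\E_1\big(\E_2\sech^2g\big)^2 .
\]

Suppose that $\tilde q_0<\q$ is a fixed point of $\Phi_0$ with $\Phi_0'(\tilde q_0)>1$. Then $K_0$ decreases just to the right of $\tilde q_0$. If $\tilde q_0$ is a strict global extremum of $K_0$ on $[\tilde q_0,\q]$, it is therefore a maximum. So $K_0(\tilde q_0)>K_0(\q)=0$, and $\fB<\fRS$ for $x=\tilde q_0$ and small $\theta$. This is the criterion of Appendix~B of \cite{AAAB}. Finally, the formula for the slope reduces at $u=\q$ to $\gamma(\q)\,\E\sech^4Y=\Lambda(\q)$, so the two limits give the same condition at the RS point.

\section{The global-extremum hypothesis in the Hopfield model}\label{app:global}

The argument below adapts \cite[Section~5]{Lopatto}. The comparison of the field with its variance and the monotone weight $w$ are taken from there.

\begin{proposition}
In the setting of Theorem~\ref{thm:hop}, if \eqref{eq:AT} fails, then $\q$ is the only fixed point of $\Phi$ in $[\q,1]$. If \eqref{eq:AT} holds, there is exactly one other fixed point $x^*$. It is the strict global maximum of $K$ on $[\q,1]$, and $\Lambda(x^*)<1$.

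In particular, every fixed point $\tq>\q$ satisfies the extremum hypothesis of Theorem~\ref{thm:hop}(ii), and \eqref{eq:crit} holds at some fixed point if and only if \eqref{eq:AT} holds.
\end{proposition}

\begin{proof}
The function $\Phi(x)-x$ vanishes at $\q$ with slope $\Lambda(\q)-1$, and is negative at $1$. All the claims follow once we show that it is either strictly concave or strictly decreasing. Write $Y=h+\sqrt a\,z_1$, with $a=\gamma(\q)\q$. By symmetry we may take $h\ge0$.

Suppose first that $h\le a$. By \eqref{eq:slope}, $\Lambda(x)=\gamma(x)e^{-t/2}I(t)$ at $t=t(x)$, where
\[
I(t)=\E_1[\sech Y\,k_t(Y)],\qquad k_t(y)=\E_2\sech^3(y+\sqrt t\,z_2).
\]
The factor $\gamma(x)e^{-t(x)/2}$ is strictly decreasing, so strict concavity follows if $I$ is nonincreasing. This is clear if $a=0$, since then $Y=0$. If $a>0$, symmetrizing the density of $Y$ gives $I(t)=\int wk_t\,dy$, with
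\[
w(y)=\frac{e^{-(y^2+h^2)/(2a)}}{\sqrt{2\pi a}}\;\frac{\cosh(hy/a)}{\cosh y}.
\]
As $h\le a$, the function $w$ is even and nonincreasing in $|y|$. So is $k_t$, being a convolution of two such functions. Hence
\[
I'(t)=\frac12\int wk_t''\,dy=-\frac12\int w'k_t'\,dy\le0 .
\]

Suppose now that $h>a$. Then $h>0$, so $\q>0$ and $a>0$. Given $|Y|$, the sign of $Y$ has mean $\tanh(h|Y|/a)$. Therefore
\[
\m=\E\big[\tanh|Y|\,\tanh(h|Y|/a)\big]\ge\q .
\]
Gaussian integration by parts and the Cauchy--Schwarz inequality give
\[
a^2(1-\q)^2=\operatorname{Cov}(Y,\tanh Y)^2\le a(\q-\m^2)\le a\q(1-\q),
\]
that is, $\gamma(\q)(1-\q)\le1$. Compare \eqref{eq:slope} with \eqref{eq:sech}, and use that $\gamma$ decreases and $\Phi$ increases:
\[
\Lambda(x)<\gamma(x)\big(1-\Phi(x)\big)\le\gamma(\q)(1-\q)\le1 .
\]
So $\Phi(x)-x$ is strictly decreasing.
\end{proof}

\end{document}
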